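# The Value of Orientation in Contrastive Identification in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In *contrastive identification in the limit*, introduced by Li, Han, Jiang and Gao [NeurIPS 2026], a learner reads unordered pairs, each holding one positive and one negative point, and is never told which is which. We ask what this hidden bit is worth: how rich can an identifiable class be if the learner may request the orientation of $q$ pairs over its entire run? On $n$ points, the pairs alone identify at most $2n-3$ hypotheses, and $q$ answers alone identify at most $2^q$. Together they do far more. One query raises the maximum to $n^{3-o(1)}$, and $q$ queries raise it to $n^{2^{2^{\Theta(q)}}}$ for $q\le\log\log n$. On infinite domains, the largest attainable VC dimension is $2^{2^q}$ up to a factor of two. Exponentially large classes appear at the sharp threshold $q=(1+o(1))\log\log n$, and a constant factor later the maximum is already $(3/2)^{n+o(n)}$. It stays there for every sublinear budget, and we determine its exponential rate for every linear budget.

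## 1 Introduction

Gold [1967] asked when a learner can converge to an unknown hypothesis from a stream of examples, and Angluin [1980] settled the question for positive examples. Li et al. [2026] replaced positive examples by *contrastive presentations*: streams of unordered pairs that cross the target's cut and eventually touch every positive. Their characterization shows that the model is very restrictive. In an identifiable class, any two *holes* (sets of negatives) are nested or disjoint.

The restriction comes from the missing orientation, since oriented pairs would supply the positive examples. Li et al. compare the two extremes, in which every positive is marked or none is. We ask about the range between them.

**The value of an orientation bit.** Suppose that the learner may ask, at most $q$ times in total, which endpoint of an observed pair is positive. *How large a class can it identify?*

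One might expect each answer to double the size of the class. We show that this describes the exponential rate only for budgets between $\Theta(\log\log n)$ and $n/3$. The first few answers are worth much more.

### 1.1 Main results

Logarithms are binary and $H_2$ is the binary entropy. Let $D_q$ be the largest VC dimension of a class on a countably infinite domain that is identifiable with $q$ queries. Let $M_q(n)$ be the largest size of such a class on $n$ points.

**(1) A doubly exponential law for dimension.** We prove that $D_0=2$ and $2^{2^q-1}\le D_q<2^{2^q+1}$ (Proposition 4.1, Theorem 4.2).

**(2) A doubly exponential law for size.** For fixed $q$, the quantity $M_q(n)$ is polynomially bounded. Its degree is $1$ at $q=0$, is $3$ at $q=1$, and grows doubly exponentially in $q$ (Theorems 5.1 and 5.2).

**(3) A threshold and an exact capacity.** The rate $\frac1n\log M_q(n)$ leaves zero at $q\sim\log\log n$ and reaches a plateau at $\log\frac32$ (Theorems 6.2 and 6.3).

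| Budget $q$ | Largest identifiable class $M_q(n)$ |
|---|---|
| $0$ | $2n-3$ |
| $1$ | $n^{3-o(1)}$ |
| $18\le q\le\log\log n$ | $n^{2^{2^{\Theta(q)}}}$ |
| $(1+\eta)\log\log n$, fixed $\eta>0$ | $2^{\Theta(n)}$ |
| $700\log\log n\le q=o(n)$ | $(3/2)^{n+o(n)}$ |
| $\gamma n$, $0<\gamma\le1/3$ | $2^q(3/2)^{n+o(n)}$ |
| $\gamma n$, $1/3\le\gamma\le1/2$ | $2^{H_2(\gamma)n+o(n)}$ |

All upper bounds hold even if the learner may ask arbitrary yes/no questions about the target.

### 1.2 Technical overview

**Upper bounds: symmetric Venn diagrams.** Hypotheses share a presentation when the occupied cells of their Venn diagram come in antipodal pairs. With $q$ queries, no such family can have more than $2^q$ members.

**Small budgets: breaking symmetry at random.** In a large class, the adversary can select hypotheses that occupy many cells of its choice. We add points that test random conjunctions of coordinates, at rates that decay geometrically with the length of the conjunction. For any family that could be confusable, there are then two cases. Either many cells that halve the family are occupied, or many cells are occupied with intermediate probability. In the first case, binary search succeeds. In the second, symmetry is so unlikely that a union bound excludes it for all families at once.

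**Large budgets: counting components.** Once a hypothesis with $pn$ negatives has been fully presented, the observed graph has at most $pn$ components. A random class of rate below $H_2(p)-p$ then retains only $O(\log n)$ candidates. The choice $p=1/3$ gives the rate $\log\frac32$.

## 2 Related Work

**Contrastive identification.** The model, the query-free characterization and the antipodal criterion for shared presentations are due to Li et al. [2026]. Their extended version also notes that the data leave one hidden bit per component of the observed graph. We know of no earlier bounds on the size or dimension of classes identifiable with orientation queries.

**Queries and lists in the limit.** Jain and Kinber [2006] study positive data with finitely many queries, and Mansouri et al. [2026] study query feedback for generation. Charikar et al. [2026] show that a class is identifiable from positive data with $k$ guesses exactly when it is a union of $k$ identifiable classes. The contrastive analogue fails. The class in Theorem 5.1 needs only two guesses, but covering it takes $n^{2-o(1)}$ identifiable classes.

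**Extremal set theory.** Passing from shattering to full Venn diagrams is the argument of Assouad [1983]. Keevash et al. [2019] determine the order of the largest family with no full three-set Venn diagram, and Džavoronok et al. [2026] study larger diagrams. Avoiding full diagrams is not enough here, because a diagram with very few occupied cells can still be symmetric. Our one-query class adapts the use of Behrend's [1946] sets by Ruzsa and Szemerédi [1978]. Section 5.2 uses the codes of Kautz and Singleton [1964] and the random chains of Lubell [1966].

**List decoding.** Random coding for short lists goes back to Elias [1957], and Guruswami [2003] studies resolving a list with side information. Section 6 follows this pattern. Here, however, only seen points can be queried, and the learner never knows that the stream has shown all its pairs.

## 3 Preliminaries

**Setting.** The domain $\mathcal X$ is finite or countably infinite. A class $\mathcal H$ is a countable set of nonconstant hypotheses $h:\mathcal X\to\{0,1\}$. The *support* of $h$ is $h^{-1}(1)$ and its *hole* is $h^{-1}(0)$. A *presentation* of $h$ is an infinite sequence of unordered pairs $\{x,y\}$ with $h(x)\ne h(y)$ whose union contains the support. Pairs may repeat. A point is *seen* once it has occurred in a pair.

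**Definition 3.1 (Identification with orientation queries).** After each pair, a deterministic learner may adaptively ask for the orientations of pairs observed so far, or equivalently for the labels of seen points. It then outputs a guess. It *identifies $\mathcal H$ with $q$ queries* if, on every presentation of every $h\in\mathcal H$, it asks at most $q$ queries in total and its guesses converge to $h$. Let $Q(\mathcal H)$ be the least such $q$.

**Definition 3.2 (Candidates and patterns).** A *candidate* is a member of $\mathcal H$ consistent with all pairs and answers so far. We write $K$ for the set of candidates. A candidate is *complete* if all its positives are seen. For a finite family $F$, the *pattern* of a point $x$ is $\{f\in F:f(x)=0\}$. A subset of $F$ is *realized* if it is the pattern of some point.

**Lemma 3.3 (Antipodal patterns).** *Let $F\subseteq\mathcal H$ be finite and nonempty.*

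(a) *If $F\subseteq K$ and a seen point has pattern $Z$, then $F\setminus Z$ is realized.*

(b) *[Li et al., 2026, Proposition D.1] $F$ has a shared presentation if and only if $F\setminus Z$ is realized for every realized $Z\ne F$.*

(c) *If $F$ has a shared presentation, then $|F|\le2^{Q(\mathcal H)}$.*

*Proof.* A pair is valid for all of $F$ exactly when its endpoints have complementary patterns. The points that must be covered are those with pattern different from $F$. This gives (a) and (b).

On a fixed stream, the answers determine the run. If the full answer string for one target were a prefix of that for another, the two runs would coincide. So distinct targets give a prefix-free set of binary strings of length at most $Q(\mathcal H)$, which proves (c). □

**Lemma 3.4 (Tie-breaking and copying).**

(a) *On a finite domain, the following rule converges to the target from any stage of a run: while two candidates are complete, query a point where they differ; then output the complete candidate, if there is one. Each query eliminates a complete candidate.*

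(b) *Adding copies of a point to the domain does not increase $Q(\mathcal H)$. In particular, $M_q(n)$ is nondecreasing in $n$.*

*Proof.* (a) The queried point lies in one of the two supports, so it is seen. The target is always a candidate and is eventually complete.

(b) Replacing every copy by the original turns a presentation on the larger domain into one on the smaller domain, with the same orientations. □

## 4 Dimension: From Laminar Holes to Shattering

We first count the classes allowed by the overlapping-cover condition of Li et al. [2026, Theorem 4.7].

**Proposition 4.1 (No queries).** *$M_0(n)=2n-3$ for $n\ge2$, and $D_0=2$.*

*Proof.* By Lemma 3.3(b), two distinct hypotheses have no shared presentation exactly when their holes are nested, or are disjoint and not complementary. This condition on all pairs is necessary for $Q(\mathcal H)=0$. On finite domains it is also sufficient, since the tie-breaking rule then never asks a query.

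A maximal laminar family of nonempty proper subsets of $n$ points consists of the $2n-2$ non-root nodes of a full binary tree. Its only complementary pair is formed by the children of the root. Hence $M_0(n)=2n-3$.

A laminar family cannot have both traces $\{x,y\}$ and $\{y,z\}$ on $\{x,y,z\}$, so $D_0\le2$. On four points, the holes $\{x\},\{y\},\{x,y\},\{z\}$ satisfy the condition and shatter $\{x,y\}$. Copying a point makes the domain infinite. □

**Theorem 4.2 (Dimension law).** *For every $q\ge0$,*
$$2^{2^q-1}\le D_q<2^{2^q+1}.$$

*Proof.* Put $L=2^q$. If $\mathcal H$ shatters $2^{L+1}$ points, index them by the subsets of $[L+1]$. Choose $f_j\in\mathcal H$ to be negative on exactly those of these points whose index contains $j$. The family $\{f_1,\dots,f_{L+1}\}$ realizes every pattern, so $Q(\mathcal H)>q$ by Lemma 3.3.

For the lower bound, assume $q\ge1$. Start with $d=2^{L-1}$ *base points* and one hypothesis for each of their labelings. For every set $Z$ of at most $L/2$ hypotheses, add a point $y_Z$ that is negative exactly for the members of $Z$. All hypotheses are now nonconstant. The learner waits until some candidate $h$ is complete.

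We claim that $|K|\le L$ at this time. Otherwise take $S\subseteq K\setminus\{h\}$ of size $L$ and put $F=S\cup\{h\}$. For each $Z\subseteq S$ with $|Z|\le L/2$, the point $y_Z$ is positive for $h$, hence seen. So $F\setminus Z$ is realized. This pattern has more than $L/2$ members, so it belongs to a base point. There are more than $2^{L-1}=d$ such sets $Z$, a contradiction.

While $|K|\ge2$, the learner chooses $Z\subseteq K\setminus\{h\}$ of size $\lfloor|K|/2\rfloor$ and queries the seen point $y_Z$. After at most $q$ queries, only the target remains. Finally, copy a point to make the domain infinite. □

## 5 Size: Triangles and Random Tests

The construction in Theorem 4.2 uses more points than hypotheses. In this section every point counts. Omitted proofs are in Appendix A.

### 5.1 One query

**Theorem 5.1 (From linear to cubic).** $\;n^3\,2^{-O(\sqrt{\log n})}\le M_1(n)\le O(n^3)$.

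*Proof sketch.* Each hole records four integers that sum to zero. If two candidates are complete and a third exists, the three holes form a triangle around a common point. A Behrend set excludes all such triangles. The upper bound follows from the theorem of Keevash et al. [2019]. □

### 5.2 A doubly exponential degree

**Theorem 5.2 (Size law).** *For all $q\ge0$ and $n\ge2$, we have $M_q(n)\le n^{2^{2^q+1}}$. If $18\le q\le\log\log n$, then*
$$M_q(n)\ge n^{2^{2^{q/2-8}}}.$$

The lower bound rests on a lemma about partitions. Fix an integer $t\ge16$ and put
$$s=2^t,\qquad N=s^2,\qquad k=12t,\qquad R=128t^2 .$$
Then $2^k=N^6$ and $R+2\le s$.

**Definition 5.3 (Configurations and tests).** A *configuration* is a set $F=\{g,h\}\sqcup S$ with $|S|\le R$, together with partitions $\pi_1,\dots,\pi_N$ of $F$. We require that each $f\in F$ has an index $i(f)$ with $\pi_{i(f)}=\{\{f\},F\setminus\{f\}\}$.

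A *test* is a nonempty set $e\subseteq[N]$, and $\pi_e$ is the common refinement of the $\pi_i$ with $i\in e$. Given a family $\mathcal T$ of tests, a subset of $F$ is *present* if it is a block of $\pi_e$ for some $e\in\mathcal T$.

For $J\subseteq S$, write $J^g=J\cup\{g\}$ and $J^h=F\setminus J^g$. The configuration is *symmetric* if, for every $J\subseteq S$, the set $J^g$ is present exactly when $J^h$ is.

**Lemma 5.4 (Symmetry forces halving).** *There is a family $\mathcal T$ of tests of size less than $3k$, containing all singletons, with the following property. In every symmetric configuration, $J^h$ is present for at least a $1/12$ fraction of the sets $J\subseteq S$ of size $\lfloor|S|/2\rfloor$.*

*Proof sketch of Theorem 5.2.* The upper bound combines Theorem 4.2 with the Sauer–Shelah lemma. For the lower bound, the hypotheses are polynomials of degree less than $s$, and each point checks their values on one test.

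Two complete candidates, together with any $R$ or fewer others, form a symmetric configuration. Lemma 5.4 then bounds the number of candidates, because there are few tests. It also supplies the points for binary search. Thus $2\log t+O(1)$ queries suffice for a class of size $n^{\Omega(2^t/t)}$. □

## 6 Capacity under Growing Budgets

For larger budgets, the main obstruction is a matching whose edges can be oriented independently. Omitted proofs are in Appendix B.

**Proposition 6.1 (Packing bound).** *For all $q\ge0$ and $n\ge2$,*
$$M_q(n)\le2\sum_{a=1}^{\lfloor n/2\rfloor}\binom na\min\{1,2^{q+1-a}\}\le2^{q+2}(3/2)^n .$$

*Proof.* Let $Q(\mathcal H)\le q$. Let $\mathcal H_w$ consist of the members with $w$ positives, and put $a=\min\{w,n-w\}$. Fix $a-1$ disjoint pairs. Label the other points so that exactly $w-a+1$ of them are positive; both labels then occur among them.

The orientations of the fixed pairs give a family $F$ of $2^{a-1}$ hypotheses, each with $w$ positives. The fixed pairs, together with all crossing pairs among the other points, form a shared presentation of $F$.

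For a uniformly random permutation $\sigma$ of the domain, Lemma 3.3(c) gives
$$2^q\ge\mathbb E\,|\mathcal H\cap\sigma F|=2^{a-1}|\mathcal H_w|\Big/\binom na .$$
Also $|\mathcal H_w|\le\binom na$. Summing over $w$ gives the first inequality, and the binomial theorem gives the second. □

**Theorem 6.2 (Threshold).** *If $q\le\log\log n-1$, then $M_q(n)\le n^{2\sqrt n}$. For every $\eta>0$ there is $c>0$ such that $M_q(n)\ge2^{cn}$ whenever $q\ge(1+\eta)\log\log n$ and $n$ is large.*

**Theorem 6.3 (Capacity).** *Suppose that $q\ge700\log\log n$ and $q/n\to\gamma\in[0,\frac12]$. Then*
$$\lim_{n\to\infty}\frac{\log M_q(n)}n=\begin{cases}\log\frac32+\gamma,&0\le\gamma\le\frac13,\\[2pt] H_2(\gamma),&\frac13\le\gamma\le\frac12.\end{cases}$$

*Proof sketch of Theorems 6.2 and 6.3.* Take a random class whose holes have equal size. For linear budgets, each query removes one free bit until $O(\log n)$ candidates remain. For small budgets, the list is already this short when the first candidate becomes complete. All but boundedly many queries then remove a constant fraction of it. □

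## 7 Conclusion

Contrastive data alone identify very little, but they can leave so little ambiguity that a few orientations resolve it. A budget of order $\log\log n$ recovers a $\log\frac32\approx58.5\%$ share of the rate available from positive examples. Any larger share costs linearly many queries.

The results concern noiseless data and the best possible class, and we make no claims about efficiency. Three gaps remain:

1. Is $M_1(n)=o(n^3)$?
2. Can $q/2$ be replaced by $(1-o(1))q$ in Theorem 5.2?
3. What is the rate at $q=c\log\log n$ for $1<c<700$? We have not optimized the constant $700$.

## Appendix

## A Omitted Proofs from Section 5

### Proof of Theorem 5.1

*Upper bound.* Keevash et al. [2019, Theorem 1.2] prove that, for an absolute constant $C$, every family of at least $Cn^3$ subsets of $[n]$ contains three sets whose eight Venn regions are all nonempty. Such a triple forces $Q(\mathcal H)\ge2$ by Lemma 3.3.

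*A Behrend set.* Let $n$ be large, and put $m=\lfloor n/6\rfloor$, $D=\lceil\sqrt{\log m}\rceil$ and $b=\lfloor m^{1/D}/3\rfloor$. Consider the integers with $D$ digits in base $3b$, all digits in $\{0,\dots,b-1\}$. Let $B\subseteq[0,m)$ be a largest subset of them on which the sum of squared digits is constant. Then
$$|B|\ge b^D/(Db^2)=m\,2^{-O(\sqrt{\log m})}.$$
An equation $x+y=2z$ or $x+2y=3z$ in $B$ involves no carries, so it holds for the digit vectors. These lie on a sphere, which forces $x=y=z$. Every translate of $B$ has the same property.

*The class.* Let $V$ be the set of $m^3$ vectors $v\in\mathbb Z^4$ with $v_1,v_2,v_3\in[m]$ and $\sum_iv_i=0$. The domain consists of the $6m$ points $(i,x)$, where $x\in[m]$ for $i\le3$ and $-x\in[3m]$ for $i=4$. The hypothesis of $v$ has hole $\{(i,v_i):i\in[4]\}$.

Put $\varphi(v)=\sum_iiv_i\in[-6m,-6]$. By averaging, some translate $B'$ of $B$ contains $\varphi(v)$ for at least $m^3|B|/(7m)$ vectors $v\in V$. These vectors form $\mathcal H$.

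*One query suffices.* We show that whenever two candidates $g,h$ are complete, there is no third candidate $f$. The tie-breaking rule then asks at most one query.

Suppose that $f$ exists, and put $F=\{f,g,h\}$. A point outside all three holes is seen. By Lemma 3.3(a), the three vectors therefore agree in some coordinate $l$.

Distinct vectors of $V$ agree in at most two coordinates. So any two of our vectors agree in at most one of the three coordinates other than $l$. Each hole therefore has a point outside the other two holes. This point is positive for $g$ or $h$, hence seen.

By Lemma 3.3(a) again, each two of the vectors agree in a coordinate where the third differs. The three coordinates so obtained are distinct and differ from $l$; call them $i<j<k$. Let $w\in\mathbb Z^4$ take the majority value in each coordinate.

Each of the three vectors differs from $w$ in exactly one coordinate and has sum zero. They are thus $w+\lambda e_i$, $w+\lambda e_j$ and $w+\lambda e_k$ for a single $\lambda\ne0$. Their $\varphi$-values are distinct, with gaps in the ratio $1{:}1$, $1{:}2$ or $2{:}1$. This is impossible in $B'$.

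Lemma 3.4(b) extends the domain to $n$ points. □

### Proof of Lemma 5.4

Put each test $e$ into $\mathcal T$ independently with probability
$$\mu(e)=\min\{1,N^{2(k-|e|)}\}.$$
All tests of size at most $k$ are included. Some test of size at least $3k$ is included with probability at most $\sum_{j\ge3k}N^{2k-j}\le2N^{-k}$.

Up to renaming, there are at most $(R+1)s^{sN}\le\exp(N^2)$ configurations. It therefore suffices to show that a fixed configuration is symmetric and violates the conclusion with probability at most $\exp(-N^3)$.

Fix a configuration and put $r=|S|$. Call $J\subseteq S$ a *middle set* if $|J|=\lfloor r/2\rfloor$. Let $\mathcal E_J$ be the set of all tests $e$ for which the block of $h$ in $\pi_e$ is $J^h$. The sets $\mathcal E_J$ are pairwise disjoint, and $J^h$ is present exactly when $\mathcal T$ meets $\mathcal E_J$. Call $J$ *heavy* if $\sum_{e\in\mathcal E_J}\mu(e)\ge1/2$, and *light* otherwise.

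If $|J|<k$, the test $\{i(f):f\in J^g\}$ lies in $\mathcal E_J$ and has size at most $k$. So $J$ is heavy and $J^h$ is surely present. This settles the case $r<2k$. Assume from now on that $r\ge2k$, so that
$$\binom rj\ge2^k\qquad\text{for }k\le j\le\lfloor r/2\rfloor. \tag{1}$$

*Case 1: at least half of the middle sets are heavy.* Let $W\ge2^k$ be the number of middle sets. For heavy $J$, the sets $J^h$ are present independently, each with probability at least $1-e^{-1/2}>1/3$. The expected number of middle sets $J$ with $J^h$ present is thus at least $W/6$. By Chernoff's bound, this number is below $W/12$ with probability at most $\exp(-W/48)\le\exp(-N^3)$.

*Case 2: more than half of the middle sets are light.* We show that symmetry is unlikely. Call $J$ *critical* if it is light, $k\le|J|\le\lfloor r/2\rfloor$, and $J\setminus\{f\}$ is heavy for some $f\in J$.

Grow a uniformly random chain from $\varnothing$ to a middle set, one element at a time. With probability greater than $1/2$ it contains a light set, and its first light set is critical. By (1), it passes through any given critical set with probability at most $2^{-k}$. So there are at least $2^{k-1}$ critical sets. Choose a family $\mathcal J$ of at least $2^{k-1}/R$ critical sets *of the same size*.

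For $J\in\mathcal J$, fix $f\in J$ with $J\setminus\{f\}$ heavy, and put
$$\mathcal E'_J=\{e\cup\{i(f)\}:e\in\mathcal E_{J\setminus\{f\}}\}\subseteq\mathcal E_J .$$
No test $e\in\mathcal E_{J\setminus\{f\}}$ contains $i(f)$, because $\pi_e$ keeps $f$ and $h$ together. So adding $i(f)$ is injective. It lowers $\mu$ by a factor of at most $N^2$, and hence
$$\frac1{2N^2}\le\sum_{e\in\mathcal E'_J}\mu(e)\le\sum_{e\in\mathcal E_J}\mu(e)<\frac12. \tag{2}$$

For $e\in\mathcal E'_J$, both $J^h$ and $\{f\}$ are blocks of $\pi_e$. The block of $g$ is therefore a proper subset of $J^g$. All members of $\mathcal J$ have the same size, so this block is not $I^g$ for any $I\in\mathcal J$.

Now reveal $\mathcal T$ in two stages, starting with the tests outside $\bigcup_{J\in\mathcal J}\mathcal E'_J$. By the previous paragraph, the first stage decides whether $J^g$ is present, for every $J\in\mathcal J$. Call $J\in\mathcal J$ *open* if the first stage selects no test of $\mathcal E_J$. These events are independent, and each has probability at least $1/2$ by (2).

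Condition on the first stage. For open $J$, the presence of $J^h$ is decided by the tests in $\mathcal E'_J$, independently for different $J$. By (2), it is absent with probability at least $1/2$, and present with probability at least $1-\exp(-1/(2N^2))\ge1/(4N^2)$.

Symmetry prescribes one of these two outcomes for every open $J$. Therefore
$$\Pr[\text{symmetric}]\le\mathbb E\left[\Big(1-\frac1{4N^2}\Big)^{\#\text{open}}\right]\le\Big(1-\frac1{8N^2}\Big)^{|\mathcal J|}\le\exp\Big(-\frac{N^4}{16R}\Big)\le\exp(-N^3).\qquad\square$$

### Proof of Theorem 5.2

*Upper bound.* A class of VC dimension $d$ on $n\ge2$ points has at most $\sum_{i\le d}\binom ni\le n^{d+1}$ members [Sauer, 1972]. Theorem 4.2 and Lemma 3.4(b) give $d+1\le2^{2^q+1}$.

*The class.* Take $t=2^{\lfloor q/2\rfloor-5}\ge16$, and let $\mathcal T$ be given by Lemma 5.4. Then $|\mathcal T|\le N^{3k}=2^{72t^2}$.

Since $\log n\ge2^q\ge1024t^2$, the number $x=n^{1/(6k)}$ is at least $2^{14t}\ge2N$. By Bertrand's postulate there is a prime $m\in[x/2,x]$. It satisfies $m\ge N$ and $m\ge\sqrt x$.

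The domain consists of the pairs $(e,y)$ with $e\in\mathcal T$ and $y\in\mathbb F_m^{\,e}$. It has at most $(Nm)^{3k}\le m^{6k}\le n$ points. Each polynomial $f$ over $\mathbb F_m$ of degree less than $s$ defines a hypothesis, which is negative at $(e,y)$ exactly when $f(i)=y_i$ for all $i\in e$.

The singleton tests show that these hypotheses are distinct and nonconstant. Their number is
$$m^s\ge n^{2^t/(144t)}\ge n^{2^{t/4}}\ge n^{2^{2^{q/2-8}}}.$$
For a family $F$ of polynomials, let $\pi_i$ group its members by their value at $i$. The nonempty realized patterns are then exactly the blocks of the partitions $\pi_e$ with $e\in\mathcal T$.

*The first tie.* As long as at most one candidate is complete, the learner asks nothing and outputs that candidate, if there is one. If this lasts forever, it succeeds. Otherwise, consider the first time at which two candidates $g,h$ are complete, and let $S_0$ be the set of the other candidates at that time.

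We claim that $F=\{g,h\}\cup S$ is a symmetric configuration for every $S\subseteq S_0$ with $|S|\le R$.

Let $f\in F$. It agrees with some other member of $F$ at fewer than $(R+1)s<N$ indices. So $\{f\}$ is a block of some $\pi_i$, and is realized. A point with this pattern is positive for $g$ or $h$, hence seen. By Lemma 3.3(a), the set $F\setminus\{f\}$ is a block of some $\pi_e$. Every index in $e$ keeps this block together, and at least one separates $f$ from it. That index serves as $i(f)$.

A point with pattern $J^h$ is positive for $g$, and a point with pattern $J^g$ is positive for $h$. All such points are seen, so Lemma 3.3(a) gives symmetry. This proves the claim.

*Few candidates remain.* Suppose that $|S_0|\ge R$, and apply Lemma 5.4 with $|S|=R$. At least $2^R/(12(R+1))>2^{72t^2}$ distinct sets containing $h$ are present. But each test has only one block containing $h$, and $|\mathcal T|\le2^{72t^2}$. Hence $|S_0|<R$.

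*Binary search.* Let $S\subseteq S_0$ be the current set of candidates other than $g,h$. The claim still applies to $\{g,h\}\cup S$, even if an answer has eliminated $g$ or $h$.

While $|S|\ge2$, Lemma 5.4 provides a point with pattern $J^h$, where $|J|=\lfloor|S|/2\rfloor$. This point is positive for $g$, so it is seen. Querying it leaves at most $\lceil|S|/2\rceil$ members of $S$.

After at most $\log R=2\log t+7$ queries, at most three candidates remain. Tie-breaking uses at most two more, for a total of $2\log t+9\le q$. Lemma 3.4(b) extends the domain to $n$ points. □

## B Omitted Proofs from Section 6

Fix constants $0<p\le1/2$ and $0<\theta<H_2(p)$. Form a class $\mathcal H$ on $n$ points by including each hypothesis with exactly $\lfloor pn\rfloor$ negatives independently with probability $2^{-\theta n}$. With high probability, meaning with probability tending to one,
$$|\mathcal H|=2^{(H_2(p)-\theta)n+o(n)}. \tag{3}$$

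A *flat* is a nonempty subset of $\mathbb F_2^{\mathcal X}$ defined by equations of the forms $f(x)+f(y)=1$ and $f(x)=c$. At every stage of a run, the pairs and answers define a flat, and $K$ is its intersection with $\mathcal H$.

**Lemma B.1 (Short lists).**

(a) *From the first time a candidate is complete, the current flat has dimension at most $pn$. Each tie-breaking query lowers its dimension by one.*

(b) *Fix $\beta<\theta$. With high probability, every flat of dimension at most $\beta n$ contains fewer than $\ell=\lceil\log(4n+4)/(\theta-\beta)\rceil$ members of $\mathcal H$.*

*Proof.* (a) Consider the graph of observed pairs, with isolated points counted as components. Every component contains a negative of the complete candidate, and each contributes at most one dimension. A tie-breaking query fixes a coordinate that is not constant on the flat.

(b) To specify a flat, give for each point either its forced value, or the least point of its component and whether their values agree. So there are at most $(2n+2)^n$ flats. A given flat of dimension at most $\beta n$ contains at least $\ell$ members with probability at most $2^{(\beta-\theta)n\ell}\le(4n+4)^{-n}$. A union bound finishes the proof. □

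**Lemma B.2 (Searching a short list).** *Let $0<\rho<1/2$ and $0\le u\le p$ be constants with $p-u\le1/4$. Suppose that*
$$\theta>\max\{\,p,\ \ u+(1-u)H_2(\rho),\ \ H_2(2(p-u))\,\}.$$
*Then, with high probability,*
$$Q(\mathcal H)\le\frac{\log\log n}{\log\frac1{1-\rho}}+O(1).$$

*Proof.* Let $\varepsilon>0$ be the difference between $\theta$ and the maximum, and put $c=\lceil3/\varepsilon\rceil$. Say that a point *splits* a family $S$ if each of its two labels is given by more than $\rho|S|$ members. With high probability, Lemma B.1(b) holds with $\beta=p$, and so do the following two properties.

(i) *For every $S\subseteq\mathcal H$ with $|S|\ge c$ and every set $U$ of at most $un$ points, some point outside $U$ splits $S$.*

For fixed $U$, the number of $j$-tuples of hypotheses split by no point outside $U$ is at most
$$2^{j|U|}\big(2\cdot2^{jH_2(\rho)}\big)^{n-|U|}\le2^n\,2^{jn(\theta-\varepsilon)}.$$
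A given set of $j$ hypotheses lies in $\mathcal H$ with probability $2^{-\theta nj}$. So (i) fails with probability at most $4^n\sum_{j\ge c}2^{-\varepsilon nj}=o(1)$.

(ii) *Every Hamming ball of radius $2(p-u)n$ contains fewer than $c$ members of $\mathcal H$.*

Such a ball has at most $2^{(\theta-\varepsilon)n}$ elements. So (ii) fails with probability at most $2^n2^{-\varepsilon nc}=o(1)$.

The learner waits until some candidate $h_0$ is complete. From then on $|K|<\ell=O(\log n)$. In each round it repeats the following step until neither option applies:

- If a seen point splits $K$, query it.
- Otherwise, if two candidates are complete, make a tie-breaking query.

It then outputs the complete candidate, if there is one. As in Lemma 3.4(a), its guesses converge to the target.

Each splitting query multiplies $|K|$ by at most $1-\rho$. There are thus at most $\log\ell/\log\frac1{1-\rho}$ of them. It remains to count the tie-breaking queries.

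If such a query is made while at most $un$ points are unseen, then $|K|<c$ by (i). This happens fewer than $c$ times.

If more than $un$ points are unseen, they are all negative for $h_0$ and for both tied candidates. All holes have size $\lfloor pn\rfloor$, so both candidates lie within distance $2(p-u)n$ of $h_0$. The query eliminates one of them. By (ii), this also happens fewer than $c$ times. □

### Proof of Theorem 6.2

If $q\le\log\log n-1$, then $2^{2^q+1}\le2\sqrt n$, and the upper bound of Theorem 5.2 applies.

For the second statement, choose $\rho<1/2$ with $\log\frac1{1-\rho}>\frac1{1+\eta}$. Take $p=u=1/2$ and $(1+H_2(\rho))/2<\theta<1$. For large $n$, Lemma B.2 and (3) give a class of size $2^{(1-\theta)n+o(n)}$ with $Q(\mathcal H)\le(1+\eta)\log\log n$. □

### Proof of Theorem 6.3

*Upper bound.* Proposition 6.1 bounds the upper limit by
$$\max_{0\le p\le1/2}\big(H_2(p)-\max\{0,p-\gamma\}\big).$$
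The function $H_2$ increases on $[0,\frac12]$. The concave function $H_2(p)-p$ attains its maximum $\log\frac32$ at $p=\frac13$. So the displayed maximum is attained at $p=\max\{\frac13,\gamma\}$ and has the stated value.

*Lower bound for $\gamma=0$.* Take $p=1/3$, $u=0.31$, $\rho=0.001$ and $\theta=1/3+\varepsilon$ for small $\varepsilon>0$. Then
$$u+H_2(\rho)<0.33,\qquad H_2(2(p-u))<H_2(0.05)<0.29,\qquad 1\Big/\log\tfrac1{1-\rho}<694 .$$
For large $n$, Lemma B.2 gives $Q(\mathcal H)\le700\log\log n\le q$. By (3), the rate of $\mathcal H$ tends to $\log\frac32-\varepsilon$. Let $\varepsilon\to0$.

*Lower bound for $\gamma>0$.* Take $p=\max\{\frac13,\gamma\}$, $\beta=p-\gamma+\varepsilon$ and $\theta=\beta+\varepsilon$ for small $\varepsilon\in(0,\gamma)$. The learner uses the tie-breaking rule.

By Lemma B.1(a), once it has asked $\lceil(\gamma-\varepsilon)n\rceil$ queries, the flat has dimension at most $\beta n$. By Lemma B.1(b), only $O(\log n)$ further queries are possible. The total is at most $q$ for large $n$.

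By (3), the rate tends to $H_2(p)-p+\gamma-2\varepsilon$. Letting $\varepsilon\to0$ matches the upper bound. □
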